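# Logarithmic Kernels for Mutual Information Estimation with Application to Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chow–Liu algorithm ignores any error that is common to all of its estimated mutual informations. We therefore ask which kernel makes the bias of the plug-in estimator independent of the density. For each kernel in a broad class, we find the exact rate of the mirror image plug-in estimator under the best bandwidth and the best additive constant. The rate depends on how many of the integrals $\int K^j$ agree with those of a logarithmic singularity. Up to scaling and rearrangement, $\log_+(1/\|u\|)$ is the only kernel that gives the parametric rate for every Hölder exponent above $1/2$; the standard kernels need $2/3$. It does so with exponential concentration, a single bandwidth, no clipping and no boundary condition. In this range of smoothness, every other kernel can miss almost all edges of a forest that the logarithmic kernel recovers exactly. For signed kernels in dimension $D$, we show that the smoothness threshold of plug-in entropy estimation is $\max\{D/4,\,D/2-1\}$.

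## 1 Introduction

Let $p$ be a density on $[0,1]^2$ with marginals $p_1,p_2$. Write $g(u)=u\log u$ and $H(p)=-\int g(p)$. The Shannon mutual information is
$$I(p)=H(p_1)+H(p_2)-H(p).$$
Liu, Lafferty and Wasserman [15] estimate it by substituting a mirror image kernel density estimator (KDE) for $p$. For densities with two derivatives and a vanishing gradient at the boundary, they obtain an exponential inequality at the parametric rate. They then pass the estimates to the Chow–Liu algorithm [4, 16]. Since that algorithm only compares weights, the relevant part of the bias is the part that varies with $p$. We ask which kernel makes this part smallest.

Earlier work reduces the bias by changing the estimator. In dimension $D$ with Hölder exponent $\beta$, the plug-in analysis of Singh and Póczos [22] gives the parametric rate for $\beta\ge D$. First-order corrections and weighted ensembles reach $\beta>D/2$ [10, 20, 1]. Higher-order U-statistic corrections reach the threshold $D/4$, below which the parametric rate is impossible [2, 14, 11]. Bias expansions for kernel estimators go back to [9, 8], and very small bandwidths are studied in [21]. An asymptotic bias that is free of $p$ can be obtained from nearest neighbor bandwidths [12, 5]; its dependence on $p$ under a small global bandwidth is described in [5] as a barrier. For counts, Grassberger [7] obtains a very small bias by replacing the logarithm with a digamma function. For $\int p^2$, a constant correction works with ordinary kernels [3], because the Taylor expansion stops at second order. As far as we know, the corresponding choice of kernel for the entropy has not been considered.

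We show that the question has an essentially unique answer,
$$K(u)=\frac{2}{\pi}\log_+\frac1{\|u\|_2}.\tag{1.1}$$
Each kernel has an index $r\in\{2,3,\dots,\infty\}$, which is infinite only for rescalings and rearrangements of (1.1). For the plug-in estimator $\widehat I_h$ and a Hölder class $\Sigma$ with $\beta\le1$, we prove that
$$\inf_{h,\,c}\ \sup_{p\in\Sigma}\mathbb E\big|\widehat I_h-c-I(p)\big|\asymp n^{-1/2}+\begin{cases}n^{-\beta r/(\beta+r)},&r<\infty,\\ (\log n/n)^{\beta},&r=\infty.\end{cases}\tag{1.2}$$
With the kernel (1.1), an exponential inequality at the parametric rate holds for all $\beta>1/2$, where [15, 22] require $\beta\ge2$. Thus a change of kernel takes the plain plug-in estimator down to the threshold $D/4$. We also show that kernel design can achieve this in dimension $D$ exactly when $D\le4$.

Section 2 defines the estimator and states the results, which are proved in Section 3. Section 4 treats forests, and Section 5 discusses the scope of the results.

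## 2 Estimator and Main Results

Let $X^1,\dots,X^n$ be independent with density $p$ on $\mathcal X=[0,1]^2$.

**Assumption 2.1 (Density assumption).** Fix $0<\beta\le1$, $L>0$ and $0<\kappa_1<1<\kappa_2$. The density belongs to the class $\Sigma$ defined by
$$\kappa_1\le p\le\kappa_2,\qquad |p(x)-p(y)|\le L\|x-y\|_2^\beta .$$

The densities in [15] satisfy this with $\beta=1$. We put $\kappa=\max\{|\log\kappa_1|,|\log\kappa_2|\}+1$.

**Assumption 2.2 (Kernel assumption).** The kernel $K\ge0$ is supported in $[-1,1]^2$ and has integral one. It is even in each coordinate and symmetric in the two coordinates. For some $t>0$, $\int_{[-1,1]^2}e^{tK}<\infty$.

For $0<h\le1/2$, the mirror image KDE is
$$\widehat p(x)=\frac1n\sum_{i=1}^nk_2(x,X^i),\qquad k_2(x,y)=\frac1{h^2}\sum_zK\Big(\frac{x-z}h\Big),$$
where the sum is over the nine choices $z_l\in\{y_l,-y_l,2-y_l\}$, $l=1,2$. Its marginals are the univariate mirror image estimators built from $\int K(\cdot,v)\,dv$. We write $k_1$ for their smoothing kernel. Define
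$$\widehat I_h=I(\widehat p),\qquad c_{n,h}=\frac1{2n}\Big(\iint k_2^2-2\iint k_1^2\Big).$$
The constant $c_{n,h}$ is known, and is the analogue of Miller's correction [19].

**Definition 2.1.** Let $\mu_j=\int K^j$ and let $V$ be the area of $\{K>0\}$. The *index* of $K$ is
$$r=\sup\big\{l:\ \mu_j=j!\,(\mu_2/2)^{j-1}\text{ for }1\le j\le l\big\}\ \ge2 .$$
We call $K$ *logarithmic* if $\{K>t\}$ has area $Ve^{-Vt}$ for all $t\ge0$.

The kernel (1.1) is logarithmic with $V=\pi$. Lemma 3.1 shows that $r=\infty$ exactly for logarithmic kernels. We set
$$(m_n^*,\ \omega(m))=\begin{cases}(n^{\beta/(\beta+r)},\ m^{-r}),&r<\infty,\\(\log n,\ e^{-\kappa_1Vm}),&r=\infty,\end{cases}\qquad\rho_n=(m_n^*/n)^\beta .$$

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, as $n\to\infty$,*
$$\inf_{0<h\le1/2}\ \inf_{c\in\mathbb R}\ \sup_{p\in\Sigma}\mathbb E\big|\widehat I_h-c-I(p)\big|\asymp n^{-1/2}+\rho_n .$$
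*Hence a kernel of finite index attains the parametric rate if and only if $\beta\ge r/(2r-1)$. A logarithmic kernel attains it if and only if $\beta>1/2$.*

The upper bound also holds with exponential tails.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, there are constants $A,C,\epsilon_0,N_0>0$ such that, whenever $n>N_0$, $nh^2\ge A\log n$ and $0<\epsilon\le\epsilon_0$,*
$$\sup_{p\in\Sigma}\mathbb P\Big(|\widehat I_h-c_{n,h}-I(p)|>\epsilon+C\{h^{2\beta}+\omega(nh^2)\}\Big)\le3\exp\Big(-\frac{n\epsilon^2}{20\kappa^2}\Big).\tag{2.1}$$
*If $K$ is logarithmic, $\beta>1/2$ and $h=n^{-1/2}\log n$, then*
$$\sup_{p\in\Sigma}\mathbb P\big(|\widehat I_h-c_{n,h}-I(p)|>\epsilon\big)\le3\exp\Big(-\frac{n\epsilon^2}{20\kappa^2}\Big).\tag{2.2}$$

The estimator in (2.2) uses no knowledge of $\beta$, $L$, $\kappa_1$ or $\kappa_2$.

**Remark 2.1.** The product box, triangular, Epanechnikov and biweight kernels all have index 2. For each of them $\mu_3/\mu_2^2$ is the square of a rational number, so it cannot equal $3/2$. Every bounded kernel has finite index. The index can still be arbitrarily large: take a step function on concentric square rings, whose values and areas are the Gauss quadrature nodes and weights of $16e^{-4t}dt$ on $(0,\infty)$.

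**Remark 2.2.** There is a logarithmic kernel of the product form used in [15]. Let $\zeta_j$ be independent standard normal variables, let $\gamma_E$ be Euler's constant, and put
$$W=\exp\Big\{-\frac{\gamma_E}2+\sum_{j\ge1}\frac{1-\zeta_j^2}{2j}\Big\}.$$
The Weierstrass product for $\Gamma$ gives $\mathbb EW^z=\Gamma(1+z)^{1/2}$; this law is due to Urbanik [23]. The product of two independent copies of $W$ is therefore standard exponential. Let $K_\star(u)=\frac12F_W^{-1}(1-|u|)$ on $[-1,1]$, where $F_W^{-1}$ is the quantile function. Then $K_\star(u)K_\star(v)$ is logarithmic with $V=4$.

Our last result concerns the torus $\mathbb R^D/\mathbb Z^D$. For any $\beta>0$, let $\Sigma_D$ consist of the densities with $\kappa_1\le p\le\kappa_2$ and $\|p-1\|_{C^\beta}\le L$. A *signed kernel* is a bounded, compactly supported, even real function with integral one. Let $\widehat H_h$ be $H$ evaluated at the periodic KDE clipped to $[\kappa_1/2,2\kappa_2]$. We take $h=n^{-\alpha}$ with $0<\alpha<1/D$, which are the exponents for which the KDE is consistent.

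**Theorem 2.3.** *Let $\beta_D=\max\{D/4,\,D/2-1\}$.*

*(a) If $\beta>\beta_D$, there are a signed kernel, an exponent $\alpha$ and $c>0$ such that, for all large $n$ and all $\epsilon>0$,*
$$\sup_{p\in\Sigma_D}\mathbb P\Big(\Big|\widehat H_h+\frac{\mu_2}{2nh^D}-H(p)\Big|>\epsilon\Big)\le2e^{-cn\epsilon^2}.$$

*(b) If $\beta<\beta_D$, then for every signed kernel and every $\alpha$,*
$$\sqrt n\,\inf_{c\in\mathbb R}\sup_{p\in\Sigma_D}\mathbb E|\widehat H_h+c-H(p)|\to\infty .$$

## 3 Theoretical Analysis

Let $\bar p=\mathbb E\widehat p$. We split the error as
$$\widehat I_h-I(p)=\underbrace{\widehat I_h-\mathbb E\widehat I_h}_{\text{Variance}}+\underbrace{\mathbb E\widehat I_h-I(\bar p)}_{\text{Sampling bias}}+\underbrace{I(\bar p)-I(p)}_{\text{Smoothing bias}}.$$
The index enters only through the middle term.

Write $m=nh^2$. Unless stated otherwise, $m\ge m_0$ for an arbitrary fixed $m_0>0$. Constants may depend on $K$, $\Sigma$ and $m_0$. Some arguments apply both to the joint density ($D=2$) and to a marginal ($D=1$). In those we write $k=k_D$ and $M=nh^D$.

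The kernel $k$ is symmetric, integrates to one in each argument, and vanishes unless $\|x-y\|_\infty\le h$. Hence $\kappa_1\le\bar p\le\kappa_2$. By Assumption 2.2 and Jensen's inequality, there is $t_*>0$ with
$$\int_{\|y-x\|_\infty\le h}e^{t_*h^Dk(x,y)}dy\le Ch^D,\qquad\text{and so}\qquad\int k(x,y)^jdy\le C_jh^{-D(j-1)}.\tag{3.1}$$

We use McDiarmid's inequality [17] in the following form. If changing one observation changes a statistic $F$ by at most $B/n$, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-2nt^2/B^2}$.

### 3.1 Analyzing the Bias Term

#### 3.1.1 Analyzing a Locally Constant Density

The function $\Phi(t)=\int(1-e^{-tK})$ increases from $0$ to $V$ on $[0,\infty)$. Define
$$b(s)=\frac1s-\frac1{\Phi^{-1}(s)}\quad(0<s<V),\qquad b(s)=\frac1s\quad(s\ge V),\qquad b(0)=\frac{\mu_2}2.$$
Let $\xi\geq 0$ be a random variable with $\mathbb P(\xi>s)=(1-s/n)_+^n\le e^{-s}$, and put
$$G(q)=\frac1m\Big\{\mathbb E\,b\Big(\frac\xi{mq}\Big)-b(0)\Big\}.$$

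**Lemma 3.1.** *The function $b$ is bounded and continuous on $[0,\infty)$. The index is infinite if and only if $K$ is logarithmic. For $q\in[\kappa_1,\kappa_2]$ we have $|G(q)|\le C\omega(m)\le C'm^{-2}$. More precisely, there is $a_K\ne0$ such that*
$$G(q)=a_K\,\mathbb E[\xi^{r-1}]\,q^{1-r}m^{-r}+O(m^{-r-1})\qquad\text{if }r<\infty,\tag{3.2}$$
*while*
$$G''(q)=-q^{-1}(1-h^2qV)_+^{n-1}\qquad\text{if }r=\infty.\tag{3.3}$$

*Proof.* Let $\sigma=\mu_2/2$. Near zero, $\Phi(t)=\sum_{j\ge1}(-1)^{j-1}\mu_jt^j/j!$. If $r<\infty$, this gives
$$\Phi(t)=\frac t{1+\sigma t}-a_Kt^{r+1}+O(t^{r+2})$$
with $a_K\ne0$. Since $b(\Phi(t))=1/\Phi(t)-1/t$, it follows that
$$b(s)=\sigma+a_Ks^{r-1}+O(s^r).$$
The function $b$ is continuous on $(0,\infty)$ and vanishes at infinity. It is therefore bounded, and the last display holds for all $s>0$. This proves (3.2).

The index is infinite exactly when $\Phi(t)=t/(1+\sigma t)$ near zero, and hence, by analyticity, for all $t\geq 0$. In that case $\sigma=1/V$. Now $\Phi(t)/t$ is the Laplace transform of $s\mapsto\text{area}\{K>s\}$. So the identity holds exactly when $K$ is logarithmic. Then $b(s)=1/\max\{s,V\}$, and
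$$G(q)=-\frac1m\int_V^\infty s^{-2}(1-h^2qs)_+^n\,ds.$$
This gives $|G(q)|\le e^{-mqV}/(mV)$. Differentiating twice gives (3.3). □

Suppose that $4\kappa_2h^2\le1$. Given a function $q:[-1,1]^2\to[\kappa_1,\kappa_2]$, let $Y_1,Y_2,\dots$ be independent with law
$$\mathbb Ef(Y_i)=f(0)+h^2\int\{f(K(u))-f(0)\}\,q(u)\,du,\tag{3.4}$$
and let $T_j=(Y_1+\dots+Y_j)/m$. If $x$ lies in the interior $\mathcal I=[h,1-h]^2$ and $q(u)=p(x+hu)$, then $T_n$ has the law of $\widehat p(x)$.

**Lemma 3.2.** *If $q$ is constant, then, with $\psi$ the digamma function,*
$$\mathbb Eg(T_n)=g(q)+q\{\psi(n)-\log n\}+\frac{\mu_2}{2m}+G(q).$$

*Proof.* Let $S=mT_n$ and $\eta=h^2q$, so that $\mathbb Ee^{-tS}=(1-\eta\Phi(t))^n$. We use the classical formula $\log S=\int_0^\infty(e^{-t}-e^{-tS})\,dt/t$; see [18] for related applications. It gives
$$\frac{\mathbb Eg(S)}{n\eta}=\lim_{\delta\downarrow0}\int_\delta^\infty\Big\{e^{-t}-\Phi'(t)(1-\eta\Phi(t))^{n-1}\Big\}\frac{dt}t .$$
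Substitute $s=\Phi(t)$ in the second term. Since $V\le4\le1/\eta$, that term becomes
$$\int_{\Phi(\delta)}^{1/\eta}(1-\eta s)^{n-1}\Big\{\frac1s-b(s)\Big\}ds .$$
As $\delta\downarrow0$, we have $\Phi(\delta)/\delta\to1$, and
$$\int_\delta^\infty\frac{e^{-t}}tdt=-\gamma_E-\log\delta+o(1),\qquad\int_{\Phi(\delta)}^{1/\eta}\frac{(1-\eta s)^{n-1}}sds=-\log(\eta\delta)-\sum_{j=1}^{n-1}\frac1j+o(1).$$
Also, $n\eta(1-\eta s)^{n-1}$ is the density of $\xi/(mq)$ on $[0,1/\eta]$. Therefore
$$\mathbb Eg(S)=n\eta\{\psi(n)+\log\eta\}+\mathbb E\,b(\xi/(mq)).$$
The lemma follows from $\mathbb Eg(T_n)=m^{-1}\mathbb Eg(S)-q\log m$. □

For a logarithmic kernel, the Poisson limit of $S$ is a scaled noncentral chi-square variable with zero degrees of freedom. In that case Lemma 3.2 is a relative of the formula in [13] for the expected logarithm of a noncentral chi-square variable.

#### 3.1.2 Analyzing a General Density

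**Lemma 3.3.** *Uniformly over $p\in\Sigma$,*
$$I(\bar p)=I(p)+O(h^{2\beta}),\qquad\mathbb E\widehat I_h=I(\bar p)+O(1/m),\tag{3.5}$$
*and*
$$\mathbb E\widehat I_h=I(\bar p)+c_{n,h}+\int_{\mathcal X}G(p(x))\,dx+O\big(h^{2\beta}m^{-1/2}+h^{1+\beta}+hm^{-2}\big).\tag{3.6}$$

Note that $hm^{-2}=n^{-1/2}m^{-3/2}$.

*Proof.* **Smoothing bias.** Because $k$ integrates to one in each argument,
$$\int g(p)-\int g(\bar p)=\iint k(x,y)\big\{g(p(y))-g(\bar p(x))-g'(\bar p(x))(p(y)-\bar p(x))\big\}\,dy\,dx.$$
The expression in braces is $O(h^{2\beta})$ wherever $k\neq0$. Applying this to $p$ and to its marginals proves the first part of (3.5).

**Marginals and boundary.** For all $u\ge0$, $g(u)$ differs from its cubic Taylor polynomial at $\bar p(x)$ by at most $C(u-\bar p(x))^4$. By (3.1), the third and fourth central moments of $\widehat p(x)$ are $O(M^{-2})$. Its variance is $n^{-1}\{\int k(x,y)^2p(y)dy-\bar p(x)^2\}$. Hence
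$$\mathbb Eg(\widehat p(x))=g(\bar p(x))+\frac1{2n}\int k(x,y)^2dy+O\big(h^\beta/M+M^{-2}+1/n\big).\tag{3.7}$$
This proves the second part of (3.5). When $4\kappa_2h^2>1$, (3.6) follows from (3.5), so assume $4\kappa_2h^2\le1$.

For the marginals, $M=m/h$, and the error in (3.7) is $O(h^{1+\beta})$. The strip $\mathcal X\setminus\mathcal I$ has area at most $4h$. On it, the error in (3.7) and the function $G(p)$ both integrate to $O(h^{1+\beta}+hm^{-2})$. It remains to treat $\mathcal I$, where $\frac1{2n}\int k_2(x,y)^2dy=\mu_2/(2m)$.

**Interior.** For $q$ as in (3.4), put $\bar q=\int Kq$ and $\Psi(q)=\mathbb Eg(T_n)-g(\bar q)$. The law (3.4) is affine in $q$. So the first two derivatives of $\Psi$ in a direction $\Delta$ are $\int w_q\Delta$ and $\iint\Lambda_q(u,v)\Delta(u)\Delta(v)$, where
$$w_q(u)=m\,\mathbb E\{g(T_{n-1}+K(u)/m)-g(T_{n-1})\}-K(u)g'(\bar q),$$
$$\Lambda_q(u,v)=\frac{n-1}n\,m^2\,\mathbb E\int_0^{K(u)/m}\!\!\int_0^{K(v)/m}\frac{ds\,dt}{T_{n-2}+s+t}-\frac{K(u)K(v)}{\bar q}.$$
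With $\Omega=1+K^2$, we claim that
$$|w_q(u)|\le C\Omega(u),\qquad|\Lambda_q(u,v)|\le Cm^{-1/2}\Omega(u)\Omega(v).\tag{3.8}$$
For $T=T_{n-1}$ or $T_{n-2}$ we have $\mathbb E(T-\bar q)^4\le Cm^{-2}$. On the event $T\ge\kappa_1/2$, use
$$|g'(T+s)|\le C(1+T+s),\qquad\Big|\frac1{T+s+t}-\frac1{\bar q}\Big|\le C(|T-\bar q|+s+t).$$
The complementary event has probability at most $Cm^{-2}$. On it, $|g(T+s)-g(T)|\le C(1+s^2)$. Also, since $s+t\ge2\sqrt{st}$, the double integral is at most $2\sqrt{K(u)K(v)}/m$. Together these bounds give (3.8).

For a constant $t$, we have $\partial_tw_t(u)=\int\Lambda_t(u,v)dv$. By Lemma 3.2, $G''(t)=\iint\Lambda_t$. Thus
$$|\partial_tw_t(u)|\le Cm^{-1/2}\Omega(u),\qquad|G''(t)|\le Cm^{-1/2}.\tag{3.9}$$
Let $\Delta_u(x)=p(x+hu)-p(x)$. Taylor's theorem and (3.8) give
$$\Psi(p(x+h\,\cdot))=\Psi(p(x))+\int w_{p(x)}(u)\Delta_u(x)\,du+O(h^{2\beta}m^{-1/2}).$$
By Lemma 3.2, the first term is $\mu_2/(2m)+G(p(x))+O(1/n)$. Since $w_t(u)=w_t(-u)$, the integral of the second term over $\mathcal I$ equals
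$$\frac12\int\Big\{\int_{\mathcal I}w_{p(x)}(u)\Delta_u(x)\,dx-\int_{\mathcal I-hu}w_{p(x+hu)}(u)\Delta_u(x)\,dx\Big\}du.$$
By (3.9), the intersection of the two inner domains contributes $O(h^{2\beta}m^{-1/2})$. Their symmetric difference has area $O(h)$, and by (3.8) it contributes $O(h^{1+\beta})$. □

### 3.2 Analyzing the Variance Term

In [15], clipping provides bounded differences. Without clipping, we separate a part with bounded differences from a negligible remainder.

**Lemma 3.4.** *There are $A,C,\epsilon_0,N_0$ such that, for $n>N_0$, $m\ge A\log n$ and $p\in\Sigma$, we have $\mathbb E|\widehat I_h-\mathbb E\widehat I_h|\le Cn^{-1/2}$ and*
$$\mathbb P\big(|\widehat I_h-\mathbb E\widehat I_h|>0.99\,\epsilon\big)\le3e^{-n\epsilon^2/(20\kappa^2)},\qquad0<\epsilon\le\epsilon_0 .$$

*Proof.* Let $\phi(u)=g(u)-u+1$. Define $\phi_1$ by $\phi_1(1)=0$, with derivative $\log u$ truncated to $[-1,1]$. Then $\varrho=\phi-\phi_1$ satisfies $0\le\varrho\le\phi\le(u-1)^2$ and vanishes on $[1/e,e]$. For $D=1,2$,
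$$\int g(\widehat p)=\Big\{\int\widehat p\log\bar p+\int\bar p\,\phi_1(\widehat p/\bar p)\Big\}+Z,\qquad Z=\int\bar p\,\varrho(\widehat p/\bar p)\ge0 .$$
Changing one observation changes the term in braces by at most $\{\log(\kappa_2/\kappa_1)+2\}/n\le2\kappa/n$. We claim that, for some $c>0$,
$$\mathbb Ee^{cnZ}\le C\sqrt n.\tag{3.10}$$

Replace the sample by a Poisson process of intensity $np$, keeping the factor $1/n$ in $\widehat p$. The process has exactly $n$ points with probability at least $1/(e\sqrt n)$. So it suffices to show $\mathbb Ee^{cnZ}\le C$ in the Poisson model.

Partition the domain into equal cubes $Q$ with side in $[2h,4h]$. Let $Z_Q$ be the contribution of $Q$ to $Z$. Let $N$ be the number of points within sup-distance $h$ of $Q$, so that $\mathbb EN\le CM$. On $Q$, convexity gives
$$g(\widehat p(x))\le\frac1n\sum_{i=1}^Nk(x,X^i)\Big\{\log\frac NM+\log\big(h^Dk(x,X^i)\big)\Big\},$$
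where the sum is over those $N$ points. Combining this with (3.1) and $\bar p\,\phi(\widehat p/\bar p)\le g(\widehat p)+C(\widehat p+1)$ yields
$$nZ_Q\le N\log_+(N/M)+C(N+M).$$
We have $\mathbb P(N=j)\le(CM/j)^j$. So for $0<\theta\le1/2$ and a large constant $R$,
$$\mathbb E[e^{\theta nZ_Q};N>RM]\le\sum_{j>RM}\big(C\sqrt{M/j}\big)^j\le2e^{-M}.$$
On the event $N\le RM$ we have $nZ_Q\le C_1M$. By (3.1), $\log\mathbb Ee^{tM(\widehat p(x)-\bar p(x))}\le CMt^2$ for small $|t|$. Chernoff's bound and the Cauchy–Schwarz inequality then give $\mathbb E[nZ_Q]\le CMe^{-c_1M}$. Take $\theta\le c_1/(2C_1)$ and use $e^z\le1+ze^z$ to obtain
$$\mathbb Ee^{\theta nZ_Q}\le1+Ce^{-c_2M}.$$
This is at most $1+C/n$ when $A$ is large. There are at most $n$ cubes. They fall into $2^D$ parity classes, and the $Z_Q$ within one class are independent. Hölder's inequality over the classes proves (3.10).

It follows that $\widehat I_h$ is a statistic with differences at most $6\kappa/n$, plus a signed sum of three variables that satisfy (3.10). By Jensen's inequality, each of the three has mean $O(n^{-1}\log n)$. This gives the bound in expectation.

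The tail bound is trivial for $\epsilon<n^{-1/2}$. For larger $\epsilon$ and large $n$ we have $\mathbb EZ\le0.01\epsilon$, so the probability is at most
$$2\exp\Big(-\frac{n(0.96\,\epsilon)^2}{18\kappa^2}\Big)+3C\sqrt n\,e^{-cn\epsilon/100}.$$
The first term is at most $2e^{-n\epsilon^2/(20\kappa^2)}$. For large $n$ the second is at most $e^{-cn\epsilon/200}$, which is at most $e^{-n\epsilon^2/(20\kappa^2)}$ when $\epsilon\le c/10$. □

*Proof of Theorem 2.2 and of the upper bound in Theorem 2.1.* For $m\ge A\log n$, Lemmas 3.1 and 3.3 give
$$|\mathbb E\widehat I_h-c_{n,h}-I(p)|\le C\{h^{2\beta}+\omega(m)\}+o(n^{-1/2}).$$
We may assume $\epsilon\ge n^{-1/2}$, so the last term is eventually below $0.01\epsilon$. Lemma 3.4 now gives (2.1). In the setting of (2.2), the whole right side is $o(n^{-1/2})$, and the same argument applies. For Theorem 2.1, take $m$ to be a large constant multiple of $m_n^*$. □

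### 3.3 Analyzing the Worst Case

The lower bound comes from two densities that the estimator ranks in the wrong order.

**Lemma 3.5.** *Suppose that $\sqrt n\rho_n\to\infty$. There is $c>0$ such that, for all large $n$ and all $h\le1/2$ with $m\ge m_0$, some $p,p'\in\Sigma$ satisfy*
$$I(p)\ge I(p')+c\rho_n,\qquad\mathbb E_p\widehat I_h\le\mathbb E_{p'}\widehat I_h-c\rho_n .$$
*After reducing $c$, both densities can be taken in any fixed $C^\beta$-neighborhood of the uniform density.*

*Proof.* The hypothesis implies $\beta<1$. It suffices to show that every sequence of pairs $(n,h)$ with $n\to\infty$ has a subsequence on which the conclusion holds for some $c>0$. Let $\tau>0$ be a small constant and put $\delta=\beta/(4\kappa_2V)$.

**Case 1: $m\ge\delta m_n^*$.** Here $m\to\infty$ and $h^{2\beta}\ge\delta^\beta\rho_n$. For integers $N\geq1$ let
$$f_N(x)=\cos(\pi Nx_1)\cos(\pi Nx_2),\qquad\chi(t)=\int K(u)\cos(\pi tu_1)\cos(\pi tu_2)\,du .$$
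The function $f_N$ is invariant under the reflections, so smoothing maps it to $\chi(Nh)f_N$. The density $1+af_N$ has uniform marginals. Its mutual information does not depend on $N$, and lies between $a^2/9$ and $a^2/7$ for $|a|\le\tau$.

We have $\chi(h)\ge\chi_0:=\chi(1/2)>0$. By the Riemann–Lebesgue lemma, there is $B$ with $|\chi(t)|\le\chi_0/4$ for $t\ge B$. Take $N=\lceil B/h\rceil$, $a=\tau N^{-\beta}\asymp h^\beta$, and
$$p=1+af_N,\qquad p'=1+\tfrac a2f_1 .$$
Then
$$I(p)-I(p')\ge\Big(\frac19-\frac1{28}\Big)a^2,\qquad I(\bar p')-I(\bar p)\ge\Big(\frac1{36}-\frac1{112}\Big)\chi_0^2a^2 .$$
It remains to show that the two sampling biases differ by $o(a^2)$. If $h$ stays away from zero, this follows from (3.5). If $h\to0$, the error in (3.6) is $o(a^2)$, and (3.9) shows that $\int G(p)$ and $\int G(p')$ both equal $G(1)+o(a^2)$.

**Case 2: $m<\delta m_n^*$.** Here $h^2=O(\rho_n^{1/\beta})=o(\rho_n)$. For densities with a bounded Lipschitz constant, Lemma 3.3 with exponent one gives
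$$\mathbb E_p\widehat I_h=I(p)+c_{n,h}+\int G(p)+o(\rho_n).\tag{3.11}$$
Let $f(x)=\cos2\pi x+\cos4\pi x$ and $J_n(t)=\int_0^1G(1+tf(x))\,dx$. We claim that, along a subsequence, there are fixed $t_0,t_1\in(0,\tau)$ and $c>0$ with
$$J_n(t_1)-J_n(t_0)\ge3c\rho_n.\tag{3.12}$$

The Fourier coefficients of $f$ are nonnegative, and $\int f^2$ and $\int f^3$ are positive. Hence $\int f^j>0$ for all $j\ge2$. So if $G_\infty$ is analytic on $(0,\infty)$ and not affine, the power series of $t\mapsto\int G_\infty(1+tf)$ is not constant. After passing to a subsequence, one of the following holds.

- *$m\to m_\infty<\infty$.* Then $G$ converges boundedly to $q\int_0^\infty e^{-m_\infty qs}b(s)ds-b(0)/m_\infty$. This function is analytic, and has the distinct finite limits $-b(0)/m_\infty$ at zero and $0$ at infinity. It is not affine, and (3.12) follows.
- *$m\to\infty$ and $r<\infty$.* By (3.2), $m^rG(q)\to a_K(r-1)!\,q^{1-r}$, which is not affine. Since $m^{-r}\ge\delta^{-r}\rho_n$, (3.12) follows.
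- *$m\to\infty$ and $r=\infty$.* By (3.3), $-G''\ge\kappa_2^{-1}e^{-2\kappa_2Vm}\ge\kappa_2^{-1}n^{-\beta/2}$. Since $J_n'(0)=0$, (3.12) holds for any fixed $0<t_1<t_0<\tau$.

Now take
$$p'(x)=1+t_1f(x_1),\qquad p(x)=1+t_0f(x_1+\theta x_2).$$
Then $I(p')=0$. By periodicity, $p$ is a density and $\int G(p)=J_n(t_0)$ for every $\theta$. The quantity $I(p)$ is continuous in $\theta$, vanishes at $\theta=0$, and is a positive constant at $\theta=1$. Choose $\theta\in(0,1)$ with $I(p)=c\rho_n$. Then (3.11) and (3.12) give the result. □

*Proof of the lower bound in Theorem 2.1.* The densities $1+\tau f_1$ and $1+(\tau-n^{-1/2})f_1$ have Kullback–Leibler divergence $O(1/n)$. Their mutual informations differ by order $n^{-1/2}$. Le Cam's two-point argument gives the lower bound $cn^{-1/2}$.

Either $\rho_n=O(n^{-1/2})$, and we are done, or $\sqrt n\rho_n\to\infty$. In the second case, Lemma 3.5 gives two densities whose biases differ by at least $2c\rho_n$, provided that $m$ is bounded away from zero. By passing to subsequences, it remains to treat $m\to0$.

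For $a,a'\ge0$,
$$g(a+a')-g(a)-g(a')=\int_0^a\!\!\int_0^{a'}\frac{ds\,dt}{s+t}\in[0,2\sqrt{aa'}].$$
By induction, $0\le g(\sum a_i)-\sum g(a_i)\le2\sum_{i<j}\sqrt{a_ia_j}$. Take $a_i=k_2(x,X^i)/n$. By the Cauchy–Schwarz inequality, the right side has mean at most $4\kappa_2^2m$. Therefore
$$\mathbb E\int g(\widehat p)=-\log m+\int p(y)\Big\{\int k_2(x,y)\log\big(h^2k_2(x,y)\big)dx\Big\}dy+O(m).$$
The expression in braces is bounded, and is constant for $y\in\mathcal I$. The densities $1$ and $1+\tau f_1$ have the same marginals, so their values of $\mathbb E\widehat I_h$ differ by $O(m+h)\to0$. Their mutual informations differ by a constant, and so the risk stays bounded away from zero. □

### 3.4 Analyzing Higher Dimensions

*Proof of Theorem 2.3.* In this proof $m=nh^D$. Fix an integer $J\ge2$ with $m^{-J}\le1/n$, and let $\nu_j(x)=\int K(u)^jp(x+hu)\,du$. For $j\ge2$, the $j$th cumulant of the unclipped KDE at $x$ is $m^{1-j}\nu_j(x)+O(1/n)$.

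The composition of $g$ with clipping differs from its Taylor polynomial of degree $2J-1$ at $\nu_1(x)$ by at most $C(u-\nu_1(x))^{2J}$. Expressing central moments through cumulants gives
$$-\mathbb E\widehat H_h=\int g(\nu_1)+\sum_{j=1}^{J-1}m^{-j}\int Q_j(\nu_1,\dots,\nu_{j+1})+O(1/n).\tag{3.13}$$
Here $Q_j$ is a polynomial in $1/\nu_1,\nu_2,\dots,\nu_{j+1}$ that depends on neither $K$ nor $D$. It is homogeneous of degree $1-j$ in $(\nu_1,\dots,\nu_{j+1})$, and $Q_1=\nu_2/(2\nu_1)$.

The same expansion applies to $\mathbb Eg(T_n)$ in Lemma 3.2. Take there $q=1$, $m=n^{1/J}$ and a logarithmic kernel with $V=4$. Since $G$ is exponentially small, comparing the two formulas shows that
$$Q_j(\lambda_1,\dots,\lambda_{j+1})=0\quad(2\le j<J),\qquad\text{where }\lambda_i=i!\,4^{1-i}.\tag{3.14}$$

**Part (a).** Choose $\beta'\in(\beta_D,\beta)$ and $\alpha\in(1/(4\beta'),1/(4\beta_D))$. We construct a signed kernel with $\mu_j=\lambda_j$ for $j\le J$ and $\int u^\gamma K=0$ for $1\le|\gamma|\le2\beta$.

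Let $v_i,w_i^0$, $i\le J$, be the Gauss quadrature nodes and weights of $16e^{-4t}dt$. Let $K_w$ take the values $v_i$ on concentric shells of volumes $w_i$. The map $w\mapsto(\int K_w^j)_{j=1}^J$ is linear and invertible, and sends $w^0$ to $(\lambda_j)$. Let $e_\gamma$ be bounded functions on $\{1<\|u\|_2<2\}$ that are dual to the monomials $u^\gamma$, $0\le|\gamma|\le2\beta$, and have the same parity. Put
$$K(u)=K_w(u)-\sum_{1\le|\gamma|\le2\beta}\Big(\int v^\gamma K_w(v)dv\Big)R^{-D-|\gamma|}e_\gamma(u/R).$$
This function is even and has the required vanishing moments. For large $R$, its two parts have disjoint supports. The second part adds to each $\int K^j$ a continuous function of $w$, which tends to zero uniformly near $w^0$ as $R\to\infty$. Brouwer's theorem then gives $w$ with $\mu_j=\lambda_j$ for all $j\le J$.

Expand $Q_j$ about $(\mu_1p,\dots,\mu_{j+1}p)$, and pair $u$ with $-u$ in the linear term, as at the end of Lemma 3.3. There is no boundary, so
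$$\int Q_j(\nu)=Q_j(\mu)\int p^{1-j}+O(h^{2\min\{\beta,1\}}).$$
Next,
$$\int g(\nu_1)-\int g(p)=\int(\nu_1-p)\log p+O(\|\nu_1-p\|_2^2).$$
Both $p$ and $\log p$ are bounded in the Sobolev space $H^{\beta'}$. The Fourier transform of $K$ differs from one by at most $C\min\{1,\|t\|^{2\beta'}\}$. By Parseval's identity, both terms are $O(h^{2\beta'})$; the same doubling of the exponent is used for $\int p^2$ in [6].

By (3.13) and (3.14), the bias of $\widehat H_h+\mu_2/(2m)$ is $O(h^{2\beta'}+h^2/m+1/n)$. Our choice of $\alpha$ makes this $o(n^{-1/2})$. Clipping gives differences of order $1/n$, and McDiarmid's inequality finishes the proof.

**Part (b).** It suffices to find densities whose biases differ by much more than $n^{-1/2}$. For $p=1+a\cos(2\pi Nx_1)$ we have
$$\nu_j=\mu_j+\chi_j(Nh)(p-1),\qquad\chi_j(t)=\int K(u)^j\cos(2\pi tu_1)\,du.$$

First take $N\asymp1/h$ with $|\chi_1(Nh)|\le1/2$, and $a=\tau N^{-\beta}$. Then $\int Q_j(\nu)=Q_j(\mu)+O(a^2)$, while $\int g(p)-\int g(\nu_1)\ge ca^2$. So the biases at $p$ and at the uniform density differ by at least $ch^{2\beta}-O(1/n)$. This settles the case $\alpha<1/(4\beta)$.

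Otherwise $1/(4\beta_D)<\alpha<1/D$. This forces $\alpha(D-2)>1/2$, that is, $\sqrt n\,h^2/m\to\infty$. Fix a small $a$ and let $N\in\{1,2,3\}$. The function $\chi_1$ is even, entire and not constant, so $\chi_1-1$ has a zero of some even order $\ell\geq2$ at the origin. Up to a term that does not depend on $N$, (3.13) shows that $H(p)-\mathbb E\widehat H_h$ equals
$$(A_1+o(1))(Nh)^\ell+(A_2+o(1))\frac{(Nh)^2}m,\qquad A_1\ne0 .$$
If $\ell=2$, the first term dominates, and two of the biases differ by order $h^2$. If $\ell\ge4$, then $\nu_1=p+O(h^4)$, and expanding $Q_1$ gives
$$A_2=\pi^2\Big(\int u_1^2K(u)^2du\Big)\Big(\int\frac1p-1\Big)>0 .$$
The functions $1,N^2,N^\ell$ are linearly independent on $\{1,2,3\}$. So in either case, two of the three biases differ by at least $ch^2/m$. □

## 4 Application to Forest Density Estimation

Let $\mathcal P$ be the class of densities on $[0,1]^d$ whose bivariate marginals all lie in $\Sigma$. The weight $w(F)$ of a forest $F$ is the sum of the mutual informations on its edges. Among forests with $s$ edges, the best Kullback–Leibler approximation to $p$ is supported on a forest $F_s^*$ of maximum weight [4, 16]. The *gap* of $p$ is the smallest loss of weight from exchanging one edge of $F_s^*$ to obtain another forest.

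Let $\widehat F$ be the output of the Chow–Liu algorithm after $s$ steps, run on the uncorrected weights $\widehat I_h$. It has maximum estimated weight among forests with $s$ edges.

**Theorem 4.1 (Logarithmic Kernels).** *Let $K$ be logarithmic, $\beta>1/2$ and $h=n^{-1/2}\log n$. Let $n>N_0$, $0<\epsilon\le\epsilon_0$ and $p\in\mathcal P$. With probability at least $1-2d^2e^{-n\epsilon^2/(20\kappa^2)}$,*
$$w(\widehat F)\ge w(F_s^*)-2s\epsilon,$$
*and $\widehat F=F_s^*$ if the gap exceeds $2\epsilon$.*

*Proof.* Subtracting $c_{n,h}$ from every weight does not change $\widehat F$. By (2.2) and the union bound, all corrected weights are within $\epsilon$ of the truth with the stated probability. This gives the first claim. If the gap exceeds $2\epsilon$, every exchange lowers the estimated weight of $F_s^*$. Forests with $s$ edges are the bases of a matroid, so $F_s^*$ is then the unique maximizer. □

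Thus any gap above a constant multiple of $\sqrt{\log d/n}$ is resolved when $\log d=o(n)$. The next theorem shows that no other kernel has this property for all $\beta>1/2$.

**Theorem 4.2 (All Other Kernels).** *Let $K$ have index $r<\infty$, and let $\beta<r/(2r-1)$ and $d\ge4s$. For every sequence of bandwidths $n^{-1/2}\le h\le1/2$, there are densities in $\mathcal P$, each Markov to a forest, with gap at least $cn^{-\beta r/(\beta+r)}\gg n^{-1/2}$ and*
$$\frac1s\,\mathbb E\,|\widehat F\cap F_s^*|\to0 .$$

*Proof.* Take $p,p'$ from Lemma 3.5. Form the product of $s$ copies of $p$, $s$ copies of $p'$ and $d-4s$ uniform coordinates. Since $p$ and $p'$ are close to uniform, this density is in $\mathcal P$. The forest $F_s^*$ consists of the $p$-pairs, and the gap is at least $c\rho_n$.

Let $\theta$ be the midpoint of $\mathbb E_p\widehat I_h$ and $\mathbb E_{p'}\widehat I_h$. Call a $p$-pair *bad* if its estimated weight exceeds $\theta$. Call a $p'$-pair *bad* if its estimated weight is at most $\theta$.

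Let $\widehat p_{-i}$ be the KDE without $X^i$. The standard bounds on the entropy of a mixture give
$$0\le H(\widehat p)-\frac{n-1}nH(\widehat p_{-i})-\frac1nH(k(\cdot,X^i))\le\frac{1+\log n}n .$$
Also $|H(k(\cdot,X^i))|\le C\log n$ by (3.1). So $\widehat I_h$ has differences $O(n^{-1}\log n)$. By McDiarmid's inequality, each pair is bad with probability at most $2\exp(-cn\rho_n^2/\log^2n)\to0$.

The $p'$-pairs that are not bad form a forest whose estimated weights all exceed $\theta$. The greedy algorithm therefore selects at least that many edges of weight above $\theta$. It follows that the number of selected $p$-pairs is at most the total number of bad pairs. □

## 5 Discussions and Conclusions

In density estimation, a kernel is chosen through its spatial moments $\int u^\gamma K$ and its $L_2$ norm. For plug-in mutual information, the rate also depends on the whole distribution of the values of $K$, and Theorem 2.1 identifies the exponential distribution as the best one. The reason is that $1/\Phi(t)-1/t$ is constant only in that case. The sampling bias of a locally constant density is then a known constant, apart from an $O(1/n)$ term and an exponentially small one. The Chow–Liu algorithm does not see this constant.

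Theorem 2.3 marks the limit of kernel design. A signed kernel can cancel any number of its own spatial moments, but it cannot cancel $\int u_1^2K^2$. The resulting bias of order $h^2/(nh^D)$ determines the threshold from dimension five onward.

Our lower bounds concern integral plug-in estimators with a fixed kernel and a deterministic bandwidth. They are not minimax bounds over all estimators, and we have not treated kernels whose shape changes with $n$.
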